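\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist[enumerate]{label=(\alph*),leftmargin=2.2em,itemsep=2pt,topsep=2pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Nat}{Nat}
\DeclareMathOperator{\DS}{DS}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PGaL}{\mathrm{P\Gamma L}}
\newcommand{\F}{\mathbb F}
\newcommand{\Hc}{\mathcal H}
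\newcommand{\eps}{\varepsilon}

\title{The Natarajan Dimension of the General Equation:\\ Set Cubes, Transitive Groups, and the Exact Abel--Ruffini Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The automorphisms of a finite Galois extension form a multiclass hypothesis class. For the general equation of degree $n$ this class has DS dimension $n-1$. Li (2026) proved that for $n\ge5$ its Natarajan dimension lies between $\lfloor3n/4\rfloor$ and $n-2$, and asked whether the lower bound is exact.

We prove that it is: the Natarajan dimension equals $\lfloor3n/4\rfloor$ for every $n$. So the two dimensions differ by exactly $\lceil n/4\rceil-1$, and their ratio tends to $4/3$. More generally, a separable polynomial with irreducible factors of degrees $n_1,\dots,n_r$ gives a class of Natarajan dimension at most $\sum_i\lfloor3n_i/4\rfloor$, with equality when its Galois group is $S_{n_1}\times\dots\times S_{n_r}$.

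The proof rests on two further results. A Natarajan-shattered family of subsets of an $n$-set has at most $n/2$ members. A transitive group of degree $n\ge7$ other than $A_n$ and $S_n$ has no minimal generating set with more than $\lfloor3n/4\rfloor-1$ elements.
\end{abstract}

\section{Introduction}\label{sec:intro}

How many free binary choices does a symmetry of an equation contain? For the general quartic there are three. One may choose between two images for a root, between two images for a root of the resolvent cubic, and between two signs for the square root of the discriminant, and all eight combinations occur. In learning theory the largest number of such choices is the Natarajan dimension. In degree $n$ one can split the roots into groups of four and make three choices in each group. We show that no other selection of rational functions of the roots does better.

\paragraph{Learning an automorphism.}
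Let $\mathbf L/\mathbf K$ be a finite Galois extension of a countable field, with group $\Gamma$. Its \emph{Galois class} consists of the maps $\alpha\mapsto\sigma\alpha$ on $\mathbf L$, for $\sigma\in\Gamma$. \citet{li} introduced these classes and expressed their dimensions through $\Gamma$. The DS dimension is $\mu(\Gamma)$, the largest size of an independent subset of $\Gamma$. The Natarajan dimension is the \emph{coset-cube number} $N(\Gamma)$. Section~\ref{sec:prelim} gives the definitions.

\paragraph{The Abel--Ruffini threshold.}
Li proved that $N=\mu$ for solvable groups, and that the group $S_n$ of the general equation satisfies
\begin{equation}\label{eq:li}
\lfloor3n/4\rfloor\ \le\ N(S_n)\ \le\ n-2\ <\ n-1=\mu(S_n)\qquad(n\ge5)
\end{equation}
\citep[Theorems~7.2 and~7.3]{li}. Thus a gap appears in the degrees where solution by radicals fails. The bounds \eqref{eq:li} determine $N(S_n)$ only for $n\le8$, and they allow the gap to be $1$ in every degree $n\ge5$. The question whether $N(S_n)=\lfloor3n/4\rfloor$ for all $n$ is part of Problem~2 in \citet[Section~9]{li}.

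\subsection{Our results}

\paragraph{1. The exact gap (Corollary~\ref{cor:main}).}
We answer the question:
\begin{quote}
\emph{For every $n\ge1$, the Galois class of the general equation of degree $n$ has Natarajan dimension $\lfloor3n/4\rfloor$.}
\end{quote}
Hence $\DS-\Nat=\lceil n/4\rceil-1$. The Abel--Ruffini threshold is the fact that this number vanishes exactly for $n\le4$.

\paragraph{2. Every equation (Theorem~\ref{thm:main}).}
A permutation group with orbits of sizes $n_1,\dots,n_r$ has $N\le\sum_i\lfloor3n_i/4\rfloor$. The bound is attained for every list of sizes. For the Galois group of a polynomial, the $n_i$ are the degrees of the irreducible factors.

\paragraph{3. Cubes of subsets (Theorem~\ref{thm:sets}).}
The action of $S_n$ on all $2^n$ subsets of $[n]$ has Natarajan dimension $\lfloor n/2\rfloor$, the same as its action on points. The proof is elementary.

\paragraph{4. Transitive groups (Theorem~\ref{thm:trans}).}
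For $n=5$ and $n\ge7$, minimal generating sets of transitive groups of degree $n$ other than $A_n$ and $S_n$ have at most $\lfloor3n/4\rfloor-1$ elements. We prove this in a form relative to a normal subgroup, which can be summed over the orbits of an intransitive group.

Results 1, 2 and 4 depend on the classification of finite simple groups, through the published theorems stated in Appendix~\ref{app:ext}. They need no new computer search.

\subsection{Related work}

\paragraph{Multiclass learnability.}
The two dimensions are due to \citet{natarajan} and \citet{ds}. \citet{bcdmy} showed that finiteness of the DS dimension is equivalent to learnability, while finiteness of the Natarajan dimension is not. Coset cubes and the lower bound in \eqref{eq:li} come from \citet{li}, and we know of no earlier improvement of his upper bound. His proof of that bound uses the description of the independent sets of size $n-1$ in $S_n$ by \citet{cc}, which does not apply to smaller sets. It also extracts an orthogonality relation between invariant subsets from two coordinates of a cube. Theorem~\ref{thm:sets} starts from the same subsets and uses all coordinates together.

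\paragraph{Permutation groups.}
\citet{whiston} proved that $\mu(S_n)=n-1$. Our Lemma~\ref{lem:rho} adapts his way of splitting an independent set along a normal subgroup; see \citet{lucchini} and \citet{lms} for related estimates along chief series. \citet{cflm} proved that a transitive string C-group of degree $n$ other than $A_n$ and $S_n$ has rank at most $n/2+1$, and deduced that high rank forces the maximal parabolic subgroups of a string C-group for $A_n$ to be intransitive. We borrow this plan, and also their treatment of primitive groups by orders and chain lengths. Their argument for imprimitive groups needs generators that mostly commute, so that case requires a different proof here.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:sets} and~\ref{sec:trans} present the two ingredients, and Section~\ref{sec:main} combines them. Section~\ref{sec:disc} lists open problems. Appendix~\ref{app:ext} states the external results, and the other appendices give the full proofs.

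\section{Preliminaries}\label{sec:prelim}

\subsection{Multiclass dimensions}

A class $\Hc\subseteq Y^X$ \emph{Natarajan-shatters} $x_1,\dots,x_t$ if its restriction to these points contains a product of $t$ two-element sets. It \emph{DS-shatters} them if the restriction contains a finite nonempty set $B$ such that, for each $b\in B$ and each $i$, some word of $B$ differs from $b$ exactly in position $i$. The suprema of such $t$ are $\Nat(\Hc)$ and $\DS(\Hc)$.

\subsection{Permutation groups}

All groups are finite and act on the left. A set of elements, or a family of subgroups, is \emph{independent} if no member lies in the subgroup generated by the other members. We write $m(G)$ for the largest size of an independent (that is, minimal) generating set of $G$, and $\mu(G)=\max_{X\le G}m(X)$.

An independent family of subgroups that generates $G$ has at most $m(G)$ members. To see this, take a minimal generating set inside the union of the family. For each member, it must contain an element that lies in no other member.

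If $\Delta$ is a $G$-invariant set, $G^\Delta$ is the group induced on $\Delta$. A \emph{giant} is $\Alt(\Delta)$ or $\Sym(\Delta)$ in its natural action, with $|\Delta|\ge5$. In particular, no group of degree at most $4$ is a giant. An orbit $\Delta$ is a \emph{giant orbit} if $G^\Delta$ is a giant. Put
\[
f(n)=\lfloor3n/4\rfloor,\qquad F(G)=\sum_{\Delta\text{ an orbit of }G}f(|\Delta|).
\]
We have $f(n)=n-1$ for $1\le n\le4$. Since $f(a)+f(b)\le f(a+b)$, we also have $F(X)\le F(G)$ for $X\le G$.

\subsection{Coset cubes}

A \emph{coset cube} of dimension $t$ in $\Gamma$, or \emph{$t$-cube}, is a list $(V_i,k_i)_{i\le t}$ of subgroups $V_i$ and elements $k_i\notin V_i$ such that every \emph{cell}
\[
C_\eps=\bigcap_{i\le t}k_i^{\eps_i}V_i\qquad(\eps\in\{0,1\}^t)
\]
is nonempty. The largest such $t$ is $N(\Gamma)$. We write $e_i$ for the $i$-th unit pattern and add patterns modulo $2$. The first lemma collects observations of \citet{li}.

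\begin{lemma}[Faces]\label{lem:face}
In a $t$-cube $(V_i,k_i)$, no $V_i$ contains the intersection of the others, and $N(\bigcap_{i\in I}V_i)\ge t-|I|$ for every nonempty $I\subseteq[t]$.
\end{lemma}

A \emph{realization} of a cube is a choice of $g_\eps\in C_\eps$ for all $\eps$, with $g_0=1$. It defines
\[
E_i=\langle g_\eps^{-1}g_{\eps+e_i}:\eps\in\{0,1\}^t\rangle,\qquad
G=\langle E_1,\dots,E_t\rangle,\qquad
W_i=\langle E_j:j\ne i\rangle,\qquad h_i=g_{e_i}.
\]
We call the $E_i$ the \emph{edge groups} and $G$ the \emph{group of the realization}.

\begin{lemma}[Edge groups]\label{lem:edge}
For every realization of a $t$-cube the following hold.
\begin{enumerate}
\item The family $E_1,\dots,E_t$ is independent. Hence $t\le m(G)$, and $t-1\le m(W_i)$ for all $i$.
\item $(W_i,h_i)_{i\le t}$ is a cube in $G$, and $G=\langle W_i,h_i\rangle$ for all $i$.
\item Let $\pi\colon G\to\bar G$ be a surjective homomorphism, let $I\subseteq[t]$, and let $\pi(W_i)\le M_i<\bar G$ for $i\in I$. Then $(M_i,\pi(h_i))_{i\in I}$ is a cube in $\bar G$.
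\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:cubes}.

\section{Cubes of subsets}\label{sec:sets}

A \emph{set cube} on a finite set $\Omega$ is a list of pairs $(A_i^0,A_i^1)_{i\le t}$ of subsets of $\Omega$ with the following property: for each $\eps\in\{0,1\}^t$, some $g_\eps\in\Sym(\Omega)$ maps $A_i^0$ onto $A_i^{\eps_i}$ for all $i$. Coordinate $i$ is \emph{active} if $D_i=A_i^0\mathbin{\triangle}A_i^1$ is nonempty.

\begin{theorem}[Set cubes]\label{thm:sets}
A set cube on $\Omega$ has at most $|\Omega|/2$ active coordinates. Consequently, $S_n$ acting on the subsets of $[n]$ has Natarajan dimension $\lfloor n/2\rfloor$.
\end{theorem}

The proof is in Appendix~\ref{app:cubes}. The case of singletons is \citet[Proposition~6.4]{li}.

\paragraph{Idea of the proof.}
Freeze coordinate $i$ at a value $\alpha$. The other coordinates then induce one set cube on $A_i^\alpha$ and one on its complement. If some coordinate is active in both, it is counted twice and makes up for the loss of coordinate $i$, so induction applies. If this never happens, the sets $D_i$ turn out to be disjoint.

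\paragraph{Why it is true.}
On $\Omega=\{0,1\}^2$ take $A_i^\alpha=\{x:x_i=\alpha\}$. Then $D_1=D_2=\Omega$, so disjointness fails completely. But the second coordinate is active on each of the halves $A_1^0$ and $A_1^1$, and each half needs two points.

\paragraph{Takeaway.}
Subsets give no more free choices than points. To exceed $n/2$, a cube whose group is transitive needs some transitive $W_i$.

\section{Minimal generating sets of transitive groups}\label{sec:trans}

By Lemma~\ref{lem:edge}(a), a bound on $m$ for transitive groups limits every cube with a transitive $W_i$. To handle intransitive groups as well, we bound a relative quantity.

\begin{definition}
For $K\trianglelefteq H$, let $\rho(H,K)$ be the largest size of an independent family of subgroups that generates $K$ and whose members are all normalized by one subgroup $U\le H$ with $UK=H$.
\end{definition}

In particular $\rho(H,H)=m(H)$, as one may take $U=1$, and $\rho(H,1)=0$.

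\begin{theorem}[Transitive groups]\label{thm:trans}
Let $H$ be a transitive group of degree $n$ that is not a giant, and let $K\trianglelefteq H$. Then $\rho(H,K)\le f(n)$. If $n=5$ or $n\ge7$, then $\rho(H,K)\le f(n)-1$.
\end{theorem}

\begin{corollary}\label{cor:nogiant}
A permutation group $G$ without giant orbits has $m(G)\le F(G)$.
\end{corollary}

The proofs are in Appendix~\ref{app:trans}.

\paragraph{Idea of the proof.}
Apart from a short list, primitive groups are too small to matter. If there are $b$ blocks of size $k$, the action on the blocks contributes at most $b-1$. In the kernel of that action, only subgroups invariant under a group that is transitive on the blocks count. For $k\le4$ the layers of the kernel are modules over $\F_2$ and $\F_3$. They cannot all contribute much, because a large upper layer leaves few submodules in the layer below it.

\paragraph{Why it is true.}
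Take $S_2\wr S_b$ with $b\ge3$ odd. Its base $\F_2^b$ has dimension $b$ but only two proper nonzero submodules, the constant vectors and the vectors of even weight. One generator for each, together with $b-1$ transpositions of blocks, gives a minimal generating set of size $b+1$. For $b=5$ this is $f(10)-1$. For $b=3$ it is $f(6)$, so degree $6$ is a true exception.

\paragraph{Takeaway.}
An independent set of more than $3n/4$ permutations of $n$ points generates a group with a giant orbit.

\section{The Natarajan dimension of an equation}\label{sec:main}

Giants have independent sets of size about $n$, so for them the cube condition must be used.

\begin{proposition}[Cubes that generate a giant]\label{prop:giant}
If the group of a realization of a $t$-cube is a giant of degree $n$, then $t\le f(n)$.
\end{proposition}

\begin{theorem}[The three-quarters bound]\label{thm:main}
Every permutation group $\Gamma$ with orbits of sizes $n_1,\dots,n_r$ satisfies
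\[
N(\Gamma)\le\sum_{i=1}^r\lfloor3n_i/4\rfloor .
\]
Equality holds for $\Gamma=S_{n_1}\times\dots\times S_{n_r}$. In particular, $N(S_n)=\lfloor3n/4\rfloor$ for all $n\ge1$.
\end{theorem}

\begin{corollary}[The exact Abel--Ruffini gap]\label{cor:main}
Let $\Hc$ be the Galois class of a finite Galois extension $\mathbf L/\mathbf K$ of a countable field, with group $\Gamma$.
\begin{enumerate}
\item If $\Gamma\cong S_n$, then $\Nat(\Hc)=\lfloor3n/4\rfloor$ and $\DS(\Hc)-\Nat(\Hc)=\lceil n/4\rceil-1$.
\item If $\mathbf L$ is the splitting field of a separable polynomial over $\mathbf K$ with irreducible factors of degrees $n_1,\dots,n_r$, then $\Nat(\Hc)\le\sum_i\lfloor3n_i/4\rfloor$.
\item If $\Gamma\cong A_n$, then $\lfloor3n/4\rfloor-1\le\Nat(\Hc)\le\lfloor3n/4\rfloor$. For $n\ge9$ this gives $\Nat(\Hc)<\DS(\Hc)$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:main}.

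\paragraph{Idea of the proof.}
Suppose that the group $G$ of a realization is a giant. If some $W_i$ is transitive and is not $A_n$, Theorem~\ref{thm:trans} applies. Otherwise all but one of the coordinates come from subsets, and Theorem~\ref{thm:sets} applies. For general $G$, let $M$ be the product of the alternating groups on the giant orbits. We reduce to the case $M\le G$. Corollary~\ref{cor:nogiant} bounds the number of coordinates needed to generate $G/M$, and the remaining coordinates form cubes on the individual giant orbits. The sign on a giant orbit appears to be counted twice, but it can be added as an extra coordinate to the cube on that orbit.

\paragraph{Why it is true: degree nine.}
This is the first degree that \eqref{eq:li} leaves open. Suppose that a $7$-cube has a realization with group $S_9$. Each $W_i$ has $m(W_i)\ge6$, whereas a transitive group of degree $9$ that is not a giant has $m\le5$. At most one $W_i$ is $A_9$, so six of them are intransitive. Their orbits give a set cube with six active coordinates, which would need twelve points.

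\paragraph{What it means for learning.}
The ratio $\DS/\Nat$ is the factor between the agnostic ERM bound for a Galois class and the Natarajan lower bound, up to absolute constants \citep[Proposition~4.3]{li}. For the general equation it is $(n-1)/\lfloor3n/4\rfloor$, which tends to $4/3$. Being bounded, it does not separate learning rates.

\paragraph{Takeaway.}
A largest cube of $S_n$ is already found in a solvable subgroup. Thus $N(S_n)$ is the maximum of $\mu$ over the solvable subgroups of $S_n$, and the gap $\DS-\Nat$ is exactly what the non-solvable subgroups add to $\mu$.

\section{Discussion and open problems}\label{sec:disc}

\paragraph{1. Alternating groups.}
Corollary~\ref{cor:main}(c) leaves two values for $N(A_n)$. Is the smaller one correct for all $n\ge2$? It is for $2\le n\le5$ \citep[Theorem~7.2]{li}.

\paragraph{2. Extremal cubes.}
Let $4$ divide $n$. Must every realization of a cube of dimension $3n/4$ in $S_n$ have group $S_4^{n/4}$?

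\paragraph{3. Transitive groups.}
We did not optimize Theorem~\ref{thm:trans} for large $n$. Does the bound $n/2+1$ of \citet{cflm} hold for all minimal generating sets of transitive groups that are not giants?

\paragraph{4. Other groups.}
Our results do not decide whether $\mu/N$ is bounded over all finite groups. Nor do they settle Conjecture~6.5 of \citet{li}, that $\Nat\ge\DS/2$ for every finite permutation group on its whole domain.

\appendix

\section{External results used in the proofs}\label{app:ext}

\begin{fact}[{\citealp[Theorems~5.2, 7.1, 7.2 and Proposition~7.5]{li}}]\label{f:li}
A Galois class with group $\Gamma$ has $\DS=\mu(\Gamma)$ and $\Nat=N(\Gamma)$. If $\Gamma$ is solvable, then $N(\Gamma)=\mu(\Gamma)$. Also $\mu(\PSL(2,8))=3$.
\end{fact}

\begin{fact}[\citealp{whiston}]\label{f:whiston}
$\mu(S_n)=n-1$, and $\mu(X)\le n-2$ for every proper subgroup $X$ of $S_n$.
\end{fact}

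\begin{fact}[{\citealp[Theorem~1.1]{maroti}}]\label{f:maroti}
A primitive group $P$ of degree $n$ satisfies one of the following.
\begin{enumerate}
\item $A_a^{\,l}\le P\le S_a\wr S_l$ in product action, where $S_a$ acts on $s$-subsets, $1\le s\le a/2$, and $n=\binom as^l$.
\item $P$ is $M_{11}$, $M_{12}$, $M_{23}$ or $M_{24}$ in its $4$-transitive action.
\item $|P|<n^{1+\lfloor\log_2n\rfloor}$.
\end{enumerate}
\end{fact}

\begin{fact}[{Sims's list of primitive groups; \citealp{bl}}]\label{f:list}
The primitive groups of degree $6$ are $\PSL(2,5)$, $\PGL(2,5)$, $A_6$ and $S_6$. Let $P$ be primitive of degree $n$ and not a giant, where $5\le n\le50$ and $n\ne6$. If $|P|\ge2^{f(n)}$, then $P$ embeds in a group of degree $n$ in Table~\ref{tab:prim}.
\end{fact}

The last assertion is read off from the orders of the groups in the list.

\begin{fact}[Small groups]\label{f:small}
\leavevmode
\begin{enumerate}
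\item The maximal subgroups of $S_6$ are $A_6$, two classes isomorphic to $S_5$, and the stabilizers of a pair, of a perfect matching, and of a partition into two triples. An outer automorphism exchanges the stabilizers of pairs and of matchings \citep{atlas}.
\item The maximal subgroups of $\PSL(3,2)\cong\PSL(2,7)$ are isomorphic to $S_4$ or have order $21$. The group $\PGaL(2,9)$ has a subgroup $S_6$ of index $2$, and $\PSL(4,2)\cong A_8$ \citep{atlas}.
\item The longest subgroup chains of $M_{11}$ and $M_{12}$ have lengths $7$ and $8$ \textup{(\citealp{cst}; see also \citealp[Theorem~5]{bls})}.
\end{enumerate}
\end{fact}

\begin{fact}[\citealp{scott}]\label{f:scott}
Let $T$ be a nonabelian simple group. A subgroup of $T^b$ that projects onto each factor is isomorphic to $T^c$ for some $1\le c\le b$.
\end{fact}

\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:sets}: cubes}\label{app:cubes}

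\begin{proof}[Proof of Lemma~\ref{lem:face}]
Take a realization. The element $g_{e_i}$ lies in each $V_j$ with $j\ne i$ and not in $V_i$. Let $V=\bigcap_{i\in I}V_i$. If $\eps$ vanishes on $I$ and $j\notin I$, then $g_\eps,g_{e_j}\in V$ and $g_\eps\in g_{e_j}^{\eps_j}V_j$, so $g_\eps\in g_{e_j}^{\eps_j}(V_j\cap V)$. Thus $(V_j\cap V,g_{e_j})_{j\notin I}$ is a cube in $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
(a) For $j\ne i$, the elements $g_\eps$ and $g_{\eps+e_j}$ lie in the same left coset of $V_i$. Hence $W_i\le V_i$. On the other hand $h_i\in E_i\setminus V_i$, so $E_i\not\le W_i$.

(b) Walk from $\eps_ie_i$ to $\eps$ by changing coordinates other than $i$, one at a time. This writes $g_\eps$ as $h_i^{\eps_i}$ times a product of elements of $W_i$. So $g_\eps\in h_i^{\eps_i}W_i$ for all $i$, and $h_i\notin W_i$ by the proof of (a). Since the $g_\eps$ generate $G$, we also get $G=\langle W_i,h_i\rangle$.

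(c) By (b), $M_i$ and $\pi(h_i)$ generate $\bar G$, so $\pi(h_i)\notin M_i$. The elements $\pi(g_\eps)$ show that all cells are nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
We use induction on $|\Omega|$. Delete the inactive coordinates, and let $t$ be the number that remain. Since $|A_i^0|=|A_i^1|$, each of $A_i^0\setminus A_i^1$ and $A_i^1\setminus A_i^0$ has $|D_i|/2\ge1$ points.

\emph{Case 1: for some $i\ne j$ and $\alpha\in\{0,1\}$, the set $D_j$ meets both $B=A_i^\alpha$ and $\Omega\setminus B$.}
If $\eps_i=\alpha$, then $g_\eps g_{\alpha e_i}^{-1}$ preserves $B$ and maps $A_l^0$ onto $A_l^{\eps_l}$ for all $l\ne i$. So the pairs $(A_l^0\cap B,A_l^1\cap B)_{l\ne i}$ form a set cube on $B$. The same holds for $\Omega\setminus B$, and both sets are smaller than $\Omega$. Each of the $t-1$ coordinates $l\ne i$ is active in at least one of the two cubes, and $j$ is active in both. By induction,
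\[
t=(t-1)+1\le|B|/2+|\Omega\setminus B|/2=|\Omega|/2 .
\]

\emph{Case 2: there are no such $i,j,\alpha$.}
Then, for $i\ne j$, the indicator functions of $A_i^0$ and $A_i^1$ are constant on $D_j$. Suppose that $D_j$ meets $D_i$. Then $D_j$ lies in $A_i^0\setminus A_i^1$ or in $A_i^1\setminus A_i^0$, so $|D_j|\le|D_i|/2$. By symmetry $|D_i|\le|D_j|/2$, which is absurd. So the $D_i$ are disjoint and $2t\le|\Omega|$.

Finally, the pairs of labels of a Natarajan-shattered family of subsets form a set cube with all coordinates active. In the other direction, disjoint transpositions shatter $\lfloor n/2\rfloor$ singletons.
\end{proof}

\section{Proofs for Section~\ref{sec:trans}: transitive groups}\label{app:trans}

\subsection{The relative invariant}

\begin{lemma}\label{lem:rho}
Let $K\trianglelefteq H$.
\begin{enumerate}
\item $\rho(H,K)\le\mu(K)$.
\item If $\pi$ is a homomorphism defined on $H$ and $L=K\cap\ker\pi$, then $\rho(H,K)\le\rho(\pi H,\pi K)+\rho(H,L)$.
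\item $\mu(H)\le\mu(H/K)+\mu(K)$.
\item If $K$ is abelian, then $\rho(H,K)$ is the largest size of an independent family of $H$-submodules with sum $K$. It is at most the composition length of the $H$-module $K$.
\item If $K$ is a submodule of an $H$-module $\F_p^b$ and $\rho(H,K)=b$, then $K=\F_p^b$ is a direct sum of $H$-invariant lines. In particular, $\rho(H,K)\le b-1$ if $K$ embeds in a transitive permutation module $\F_2^b$ with $b\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An independent family that generates $K$ has at most $m(K)$ members.

(b) Let $K_1,\dots,K_r$ and $U$ be as in the definition of $\rho(H,K)$, and write $K_J=\langle K_j:j\in J\rangle$. Choose $J\subseteq[r]$ minimal with $\pi K_J=\pi K$, that is, with $K_JL=K$. The groups $\pi K_j$ ($j\in J$) are independent and normalized by $\pi U$. So $|J|\le\rho(\pi H,\pi K)$, and we may assume $J\ne[r]$.

Put $U'=UK_J$, a subgroup with $U'L=H$. For $i\notin J$ put $L_i=K_{J\cup\{i\}}\cap L$. It is normalized by $U'$ and contains $K_J\cap L$, and Dedekind's rule gives $K_{J\cup\{i\}}=K_JL_i$. Hence $K=K_J\langle L_i:i\notin J\rangle$, and intersecting with $L$ shows that the $L_i$ generate $L$. If $L_i$ lay in the group generated by the other $L_l$, then $K_i\le K_JL_i\le K_{[r]\setminus\{i\}}$, which is false. So $r-|J|\le\rho(H,L)$.

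(c) For $X\le H$, parts (a) and (b) give $m(X)\le m(XK/K)+\mu(X\cap K)$.

(d) If $K$ is abelian and $UK=H$, the $U$-invariant subgroups of $K$ are its $H$-submodules. The partial sums of an independent family increase strictly.

(e) Any member of the family can be placed first in a strictly increasing chain of $b$ nonzero subspaces of $\F_p^b$, so it is a line. For $p=2$ it follows that $H$ acts trivially on $\F_2^b$.
\end{proof}

\subsection{Primitive groups}

\begin{lemma}\label{lem:prim}
Let $P$ be primitive of degree $n\ge5$, where $n\ne6$, and not a giant. Then $\mu(P)\le f(n)-1$.
\end{lemma}

\begin{table}[ht]
\centering\small
\begin{tabular}{rlcc@{\hspace{3em}}rllcc}
\toprule
$n$&group&$\mu\le$&$f(n)-1$&$n$&group&order&$\mu\le$&$f(n)-1$\\
\midrule
5&$\AGL(1,5)$&2&2& 7&$\AGL(1,7)$&$2\cdot3\cdot7$&3&4\\
7&$\PSL(3,2)$&4&4& 12&$\PGL(2,11)$&$2^3\cdot3\cdot5\cdot11$&6&8\\
8&$\PGL(2,7)$&5&5& 13&$\PSL(3,3)$&$2^4\cdot3^3\cdot13$&8&8\\
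8&$\AGL(3,2)$&5&5& 14&$\PGL(2,13)$&$2^3\cdot3\cdot7\cdot13$&6&9\\
9&$\PGaL(2,8)$&4&5& 17&$\PGaL(2,16)$&$2^6\cdot3\cdot5\cdot17$&9&11\\
9&$\AGL(2,3)$&5&5& 21&$\PGaL(3,4)$&$2^7\cdot3^3\cdot5\cdot7$&12&14\\
10&$\PGaL(2,9)$&6&6& 22&$\mathrm{Aut}(M_{22})$&$2^8\cdot3^2\cdot5\cdot7\cdot11$&13&15\\
11&$M_{11}$&7&7& 23&$M_{23}$&$2^7\cdot3^2\cdot5\cdot7\cdot11\cdot23$&13&16\\
12&$M_{12}$&8&8& 24&$M_{24}$&$2^{10}\cdot3^3\cdot5\cdot7\cdot11\cdot23$&17&17\\
15&$\PSL(4,2)$&6&10& 31&$\PSL(5,2)$&$2^{10}\cdot3^2\cdot5\cdot7\cdot31$&15&22\\
16&$\AGL(4,2)$&10&11& 32&$\AGL(5,2)$&$2^{15}\cdot3^2\cdot5\cdot7\cdot31$&20&23\\
\bottomrule
\end{tabular}
\caption{The groups of Fact~\ref{f:list}, with the bounds on $\mu$ proved in Lemma~\ref{lem:prim}.}\label{tab:prim}
\end{table}

\begin{proof}
An independent set of size $r$ gives a subgroup chain of length $r$. So $\mu(P)$ is at most the number of prime factors of $|P|$, counted with multiplicity. In particular the lemma holds if $|P|<2^{f(n)}$.

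\emph{Degrees $n>50$.} Apply Fact~\ref{f:maroti}; its case (b) does not occur. In case (c) we have $|P|<2^{f(n)}$. Indeed, $|P|<2^{36}$ and $f(n)\ge38$ for $n\le63$, and $(1+\log_2n)\log_2n\le3n/4-1$ for $n\ge64$. In case (a), $P$ embeds in $S_{al}$, so $\mu(P)\le al-1$. As $P$ is not a giant, either $l=1$ and $n\ge\binom a2$, or $l\ge2$ and $n\ge a^l$. Since $n>50$, each alternative gives $al\le3n/4$.

\emph{Degrees $n\le50$.} By Fact~\ref{f:list} it suffices to prove the bounds in Table~\ref{tab:prim}. Those on the right count prime factors. Those for $M_{11}$ and $M_{12}$ follow from Fact~\ref{f:small}(c). For the rest we use Lemma~\ref{lem:rho} and Facts~\ref{f:whiston} and~\ref{f:small}(b).
\begin{itemize}
\item $\mu(\AGL(1,5))\le\mu(C_4)+\mu(C_5)=2$.
\item Proper subgroups of $\PSL(3,2)$ have $\mu\le3$. Deleting one element of an independent set leaves a set that generates a proper subgroup. So $\mu(\PSL(3,2))\le4$ and $\mu(\PGL(2,7))\le5$.
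\item Let $X\le\AGL(3,2)$ have linear part $\bar X$, and let $c\le3$ be the composition length of the $\bar X$-module of translations in $X$. Then $m(X)\le m(\bar X)+c$. If $\bar X=\PSL(3,2)$, then $c\le1$. If $c=3$, then $\bar X$ lies in a unitriangular group, which is dihedral of order $8$, so $m(\bar X)\le2$. Otherwise $m(\bar X)\le3$ and $c\le2$. In each case $m(X)\le5$.
\item Let $X\le\GL(2,3)$, and recall that $\GL(2,3)/\{\pm1\}\cong S_4$. If $X$ does not map onto $S_4$, then $m(X)\le2+1$. The element $-1$ lies in the Frattini subgroup of the normal subgroup $Q_8$, hence in that of $\GL(2,3)$. So if $X$ maps onto $S_4$, then $X=\GL(2,3)$ and $m(X)=m(S_4)=3$. Thus $\mu(\AGL(2,3))\le3+2$.
\item $\mu(\PGaL(2,8))\le3+1$ by Fact~\ref{f:li}, and $\mu(\PGaL(2,9))\le\mu(S_6)+1=6$.
\item $\mu(\PSL(4,2))=\mu(A_8)\le6$, and so $\mu(\AGL(4,2))\le6+4$.\qedhere
\end{itemize}
\end{proof}

\subsection{Subgroups that fix every block}

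\begin{lemma}\label{lem:base}
Let $H\le S_k\wr S_b$ be transitive on the $b\ge2$ blocks, and let $L\trianglelefteq H$ fix every block.
\begin{enumerate}
\item If $k=2$ and $b\ge4$, then $\rho(H,L)\le3b/4-1/2$. If moreover $H$ induces a giant on the blocks, then $\rho(H,L)\le2$.
\item If $k=3$, then $\rho(H,L)\le b+1$. Equality implies that $A_3^b\le L$ and that $b$ is a power of $2$.
\item If $k\ge4$ and the stabilizer of a block induces a primitive group $P$ on that block, then $\rho(H,L)\le3kb/4-b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $L$ is a submodule of the permutation module $\F_2^b$. Let $R$ be the intersection of its maximal submodules. An independent family of submodules with sum $L$ stays independent modulo $R$, since every proper submodule lies in a maximal one. The semisimple module $L/R$ has $a=\dim L/[L,H]$ trivial summands, and its other simple summands have dimension at least $2$. Hence
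\[
2\rho(H,L)\le\dim L+a .
\]
If $L=\F_2^b$, then $a=1$ by transitivity. Otherwise $\dim L\le b-1$. In that case choose $g\in H$ that fixes no block, which is possible by Jordan's theorem on transitive groups. It has at most $b/2$ cycles on the blocks, so
\[
a\le\dim L/(g-1)L=\dim\{v\in L:gv=v\}\le b/2 .
\]
In both cases $\dim L+a\le3b/2-1$, because $b\ge4$.

Now let $H$ induce a giant on the blocks. A nonconstant vector plus its image under a suitable $3$-cycle has weight $2$. So a submodule that contains a nonconstant vector contains all vectors of even weight. There are therefore only two proper nonzero submodules of $\F_2^b$, and $\rho(H,L)\le2$.

(b) Let $\chi_j\colon L\to\{\pm1\}$ be the sign on block $j$, and let $q$ be the number of distinct characters among $\chi_1,\dots,\chi_b$. Conjugation by $H$ permutes these $q$ characters transitively. Put $L_1=L\cap A_3^b$. Then $L/L_1$ embeds in the permutation module $\F_2^q$, so Lemma~\ref{lem:rho}(d,e) gives
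\[
\rho(H/L_1,L/L_1)\le\max(1,q-1).
\]
The group $L$ acts on the $j$-th factor of $A_3^b\cong\F_3^b$ through $\chi_j$. Hence every $H$-submodule is the direct sum of its $q$ eigenspaces for $L$, and $H$ permutes these transitively. So every $H$-submodule has dimension divisible by $q$, and $\rho(H,L_1)\le b/q$.

If $q\ge2$, Lemma~\ref{lem:rho}(b) gives $\rho(H,L)\le q-1+b/q\le b$. If $q=1$, it gives $\rho(H,L)\le b+1$, and equality forces $\rho(H,L_1)=b$. Then $L_1=A_3^b$ is a direct sum of invariant lines, so $H$ acts on it as a $2$-group. An element that centralizes $A_3^b$ fixes every block. Thus $H$ induces a transitive $2$-group on the blocks, and $b$ is a power of $2$.

(c) \emph{Blocks of size $4$.} We must show that $\rho(H,L)\le2b$. Let $Q$ be the normal four-group of $S_4$. The bound is clear if $L\le Q^b\cong\F_2^{2b}$. Otherwise $L$ induces on each block a normal subgroup of $P\in\{A_4,S_4\}$ that is not inside $Q$, and so contains $A_4$. The $b$ factors of $Q^b$ are then irreducible $L$-modules. Hence $L_1=L\cap Q^b$ has $\rho(H,L_1)\le b$.

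Each block has three partitions into two pairs. Let $\pi\colon H\to S_3\wr S_b$ be the action on these $3b$ partitions. Then $L\cap\ker\pi=L_1$, so
\[
\rho(H,L)\le\rho(\pi H,\pi L)+\rho(H,L_1).
\]
By (b) this is at most $2b$, unless $\rho(\pi H,\pi L)=b+1$ and $A_3^b\le\pi L$. In that case, for each $j$, some element of $L$ acts nontrivially on the $j$-th factor of $Q^b$ and trivially on the others. The factors are then pairwise non-isomorphic $L$-modules, so every $L$-submodule is a sum of factors. Hence $Q^b$ is an irreducible $H$-module, and $\rho(H,L)\le(b+1)+1\le2b$.

\emph{Blocks of size $k\ge5$.} Identify $H$ with a subgroup of $P\wr S_b$, so that $L\le P^b$. If $k\ne6$ and $P$ is not a giant, then Lemmas~\ref{lem:rho}(a,c) and~\ref{lem:prim} give $\rho(H,L)\le b\,\mu(P)\le3kb/4-b$.

In the remaining cases $P$ has a nonabelian simple normal subgroup $T$ of index at most $2$ (for $k=6$, see Fact~\ref{f:list}). By Fact~\ref{f:whiston}, $\mu(T)\le k-2$. Put $L_1=L\cap T^b$. Then $L/L_1$ embeds in the permutation module $\F_2^b$, so $\rho(H/L_1,L/L_1)\le b-1$.

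We claim that $\rho(H,L_1)\le(k-2)+(b-1)$. We may assume $L_1\ne1$. Being normal in $H$, it then projects onto every factor $T$. Take an independent family that generates $L_1$ and is normalized by $U$, where $UL_1=H$. Choose a minimal subfamily whose projections to the first factor generate $T$. It has at most $\mu(T)$ members. As $U$ is transitive on the blocks, the group generated by this subfamily projects onto every factor. Adding the other members one at a time gives a strictly increasing chain of such subgroups of $T^b$. By Fact~\ref{f:scott} it has at most $b-1$ steps, which proves the claim.

Altogether $\rho(H,L)\le k+2b-4$. This is at most $3kb/4-b$, since the difference is $(3b-4)(k-4)/4\ge0$.
\end{proof}

\subsection{The bound for transitive groups}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
We use induction on $n$. By Lemma~\ref{lem:rho}(a), $\rho(H,K)\le\mu(H)$. So Fact~\ref{f:whiston} settles $n\le4$ and $n=6$, and Lemma~\ref{lem:prim} settles the other primitive groups.

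Let $H$ be imprimitive of degree $n\ge8$. Choose a system of $b\ge2$ blocks of the least possible size $k\ge2$, so that the stabilizer of a block is primitive on it. Let $\bar H$ and $\bar K$ be the groups induced on the blocks, and let $L$ be the kernel of $K$ on the blocks. Then
\[
\rho(H,K)\le\rho(\bar H,\bar K)+\rho(H,L),\qquad \rho(\bar H,\bar K)\le\mu(S_b)=b-1 .
\]
We bound $\rho(H,L)$ by Lemma~\ref{lem:base}.

If $k\ge4$, the sum is at most $3n/4-1$, and hence at most $f(n)-1$.

If $k=3$, then $b\ge3$ and $f(n)-1=2b-1+\lfloor b/4\rfloor$. The sum is at most $2b$, which suffices for $b\ge4$. For $b=3$ it is at most $2b-1$, because $3$ is not a power of $2$.

If $k=2$, then $b\ge4$ and $f(n)-1=b+\lfloor b/2\rfloor-1$. If $\bar H$ is a giant, the sum is at most $b+1$, which suffices. Otherwise the induction hypothesis applies to $\bar H$. For even $b$ the sum is at most $3b/4+(3b/4-1/2)$; being an integer, it is at most $3b/2-1=f(n)-1$. For odd $b$ we have $b=5$ or $b\ge7$, so the sum is at most $(3b/4-1)+(3b/4-1/2)=(3b-3)/2=f(n)-1$.
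\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogiant}]
Let $G$ act on $\Omega$, let $\Delta$ be an orbit, and let $K$ be the kernel of $G$ on $\Omega\setminus\Delta$. Then $K$ is faithful on $\Delta$. Two applications of Lemma~\ref{lem:rho}(b) give
\[
m(G)\le m(G^{\Omega\setminus\Delta})+\rho(G,K)\le m(G^{\Omega\setminus\Delta})+\rho(G^\Delta,K^\Delta).
\]
The last term is at most $f(|\Delta|)$ by Theorem~\ref{thm:trans}. Induction on the number of orbits finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}: the three-quarters bound}\label{app:main}

\subsection{Giants}

\begin{proof}[Proof of Proposition~\ref{prop:giant}]
Let $G\in\{A_n,S_n\}$ be the group of the realization.

\emph{The case $n\ne6$.} If some $W_i$ is transitive and not a giant, then $t-1\le m(W_i)\le f(n)-1$ by Lemma~\ref{lem:edge}(a) and Theorem~\ref{thm:trans}. So assume that every $W_i$ is intransitive or a giant. The $W_i$ are distinct proper subgroups of $G$. Hence at most one is a giant, namely $A_n$.

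For each intransitive $W_i$, let $A_i^0$ be one of its orbits and put $A_i^1=h_iA_i^0$. Since $\langle W_i,h_i\rangle=G$ is transitive, $A_i^1\ne A_i^0$. Since $g_\eps\in h_i^{\eps_i}W_i$, we have $g_\eps A_i^0=A_i^{\eps_i}$. This is a set cube with at least $t-1$ active coordinates. Theorem~\ref{thm:sets} gives $t\le\lfloor n/2\rfloor+1\le f(n)$.

In particular $N(S_5)\le3$. Indeed, by Lemma~\ref{lem:edge}(a) and Fact~\ref{f:whiston}, a realization of a $4$-cube in $S_5$ would have group $S_5$.

\emph{The case $n=6$.} Suppose that $t\ge5$. As $t\le m(G)$, Fact~\ref{f:whiston} gives $t=5$ and $G=S_6$. By Lemma~\ref{lem:edge}(c), maximal subgroups $M_i\ge W_i$ also form a $5$-cube. By Lemma~\ref{lem:face} they are distinct, $N(M_i)\ge4$, and $N(M_i\cap M_j)\ge3$. So no $M_i$ is isomorphic to $S_5$. Moreover each $M_i\cap M_j$ has an independent subset of size $3$. Its order is therefore at least $8$, and it is elementary abelian if its order is $8$.

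The common stabilizer of two distinct partitions into triples is dihedral of order $8$. So at most one $M_i$ is the stabilizer of such a partition, and at most one is $A_6$. By Fact~\ref{f:small}(a), three of the groups, say $M_1,M_2,M_3$, are stabilizers of pairs or of perfect matchings. After renumbering and applying an automorphism of $S_6$, we may assume that $M_1$ and $M_2$ are stabilizers of pairs $p_1$ and $p_2$.

Two distinct intersecting pairs have a common stabilizer of order $6$. A matching and a pair outside it have one of order $4$. Hence $p_1$ and $p_2$ are disjoint, and $M_3$ is the stabilizer either of the remaining pair $p_3$ or of the matching $\{p_1,p_2,p_3\}$. In both cases $M_1\cap M_2\le M_3$, contrary to Lemma~\ref{lem:face}.
\end{proof}

\subsection{Arbitrary permutation groups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $N(\Gamma)\le F(\Gamma)$ for all $\Gamma\le\Sym(\Omega)$, by induction on $|\Omega|$. Take a $t$-cube in $\Gamma$ and a realization with group $G$. Since $F(G)\le F(\Gamma)$, it suffices to prove $t\le F(G)$. If $G$ is a giant on $\Omega$, this is Proposition~\ref{prop:giant}. So assume that every giant orbit of $G$ is a proper subset of $\Omega$. Let $\mathcal D$ be the set of giant orbits, which may be empty. We regard $\Sym(\Delta)$ as the subgroup of $\Sym(\Omega)$ that fixes every point outside $\Delta$.

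\emph{Step 1 (the alternating groups lie in $G$).} We may assume that, for all $\Delta\in\mathcal D$ and $X\in\{G,W_1,\dots,W_t\}$,
\begin{equation}\label{eq:star}
X^\Delta\ge\Alt(\Delta)\quad\Longrightarrow\quad X\ge\Alt(\Delta).
\end{equation}
Indeed, suppose that this fails. Then $X\cap\Sym(\Delta)$ is a normal subgroup of the giant $X^\Delta$ that does not contain $\Alt(\Delta)$, so it is trivial. Thus $X$ is faithful on $\Omega\setminus\Delta$. Lemma~\ref{lem:face}, applied to the cube $(W_i,h_i)$, and the induction hypothesis give
\[
t-1\le N(X)\le F(G)-f(|\Delta|)\le F(G)-1,
\]
and we are done.

By \eqref{eq:star}, $M=\prod_{\Delta\in\mathcal D}\Alt(\Delta)$ is a normal subgroup of $G$. For $\Delta\in\mathcal D$ put $s_\Delta=1$ if $G^\Delta=\Sym(\Delta)$, and $s_\Delta=0$ otherwise.

\emph{Step 2 (coordinates that generate $G/M$).} Choose $J\subseteq[t]$ minimal such that $E_J=\langle E_j:j\in J\rangle$ satisfies $E_JM=G$. The images of these $E_j$ form an independent family that generates $G/M$, so $|J|\le m(G/M)$.

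Let $G$ act on its orbits outside $\mathcal D$ and, for each $\Delta\in\mathcal D$ with $s_\Delta=1$, on two further points through the sign on $\Delta$. This action has kernel $M$ and no giant orbit. Since $f(2)=1$, Corollary~\ref{cor:nogiant} gives
\begin{equation}\label{eq:J}
|J|\le\sum_{\Delta\notin\mathcal D}f(|\Delta|)+\sum_{\Delta\in\mathcal D}s_\Delta ,
\end{equation}
where the first sum runs over the remaining orbits of $G$.

\emph{Step 3 (the other coordinates).} For $\Delta\in\mathcal D$ let
\[
I_\Delta=\{i\notin J: W_i^\Delta\not\ge\Alt(\Delta)\}.
\]
If $i\notin J$, then $E_J\le W_i$, so $W_iM=G$. As $W_i\ne G$, some factor $\Alt(\Delta)$ of $M$ is not contained in $W_i$, and \eqref{eq:star} gives $i\in I_\Delta$. So the sets $I_\Delta$ cover $[t]\setminus J$.

By Lemma~\ref{lem:edge}(c), the groups $W_i^\Delta$ ($i\in I_\Delta$), with the restrictions of the $h_i$, form a cube in $G^\Delta$. Suppose that $s_\Delta=1$. Since $E_JM=G$, the group $E_J^\Delta$ contains an odd permutation $u$. It lies in every $W_i^\Delta$ with $i\in I_\Delta$. So each cell of this cube is closed under right multiplication by $u$, and contains both even and odd permutations. Hence $(\Alt(\Delta),u)$ can be added as a further coordinate. For either value of $s_\Delta$, the induction hypothesis now gives
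\begin{equation}\label{eq:I}
|I_\Delta|+s_\Delta\le N(\Sym(\Delta))\le f(|\Delta|).
\end{equation}
Adding \eqref{eq:J} and the inequalities \eqref{eq:I}, we obtain $t\le|J|+\sum_{\Delta\in\mathcal D}|I_\Delta|\le F(G)$.

\emph{Step 4 (equality).} We use the construction of \citet[Theorem~7.2(c)]{li}. Split each orbit of $S_{n_1}\times\dots\times S_{n_r}$ into parts of size $4$ and at most one smaller part. Let $Y$ be the product of the symmetric groups on the parts. The adjacent transpositions inside the parts form an independent set of size $\sum_if(n_i)$. As $Y$ is solvable, Fact~\ref{f:li} gives $N(Y)=\mu(Y)\ge\sum_if(n_i)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Fact~\ref{f:li}, $\Nat(\Hc)=N(\Gamma)$ and $\DS(\Hc)=\mu(\Gamma)$. Part (a) follows from Theorem~\ref{thm:main}, Fact~\ref{f:whiston} and the identity $n-\lfloor3n/4\rfloor=\lceil n/4\rceil$.

For (b), $\Gamma$ acts faithfully on the roots, and its orbits are the root sets of the irreducible factors.

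For (c), the upper bound holds because $A_n\le S_n$. Let $Y\le S_n$ be the solvable group of Step~4. Lemma~\ref{lem:rho}(c) gives $N(Y\cap A_n)=\mu(Y\cap A_n)\ge\mu(Y)-1\ge f(n)-1$. Finally, the $n-2$ cycles $(1\,2\,i)$ with $3\le i\le n$ are independent, and $f(n)<n-2$ for $n\ge9$.
\end{proof}

\end{document}
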